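\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ssum}[1]{\langle\!\langle #1\rangle\!\rangle}

\title[Controllability of heterogeneous poroelastic bodies]{Generic controllability and hidden modes of smooth heterogeneous poroelastic bodies with a localized fluid source}
\author{Claude}
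\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study whether a fluid source confined to a small open set can bring a heterogeneous poroelastic body exactly to rest. The body obeys the quasi-static Biot equations in a smooth domain of dimension two or three, with smooth coefficients, an isotropic skeleton and mixed boundary conditions. We give a condition on the shear modulus $\mu$ inside the control region under which displacement and pressure are null controllable in any time $T$, by bounded controls of cost $Ce^{C/T}$. For an open dense set of shear moduli the condition holds in every control region. In the plane we obtain an exact criterion at points where the Hessian of $1/\mu$ has distinct eigenvalues. Controllability from every neighbourhood of such a point holds irrespective of the rest of the body if and only if the angle of the principal axes of this Hessian is not harmonic near the point. In both dimensions we also construct bodies that are homogeneous in the control region and are not even approximately controllable.
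\end{abstract}

\maketitle

\section{Introduction}
Injecting or withdrawing fluid is the most direct way to act on a saturated porous solid, such as an aquifer, a reservoir or a soft tissue. In these applications the source occupies a small part of the body, and the material varies from point to point. Before a source is optimized, one would like to know which states it can produce at all. We study this question for the consolidation model of Biot \cite{Biot}.

\subsection{Biot's consolidation model}\label{sec:model}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected domain with $C^\infty$ boundary, and let $\omega\subset\Omega$ be open and nonempty. The displacement $\bu$ and the pressure $p$ respond to a fluid source $m$ according to
\begin{subequations}\label{eq:biot}
\begin{align}
-\dive\sigma&=0 &&\text{in }(0,T)\times\Omega,\label{eq:momentum}\\
s_0\dot p+\alpha\dive\dot{\bu}-\dive(\kappa\nabla p)&=m\,1_\omega &&\text{in }(0,T)\times\Omega,
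\end{align}
\end{subequations}
where $\sigma=2\mu\epsilon(\bu)+(\lambda\dive\bu-\alpha p)\bI$ is the total stress and $\epsilon(\bu)$ is the symmetric gradient. All coefficients belong to $C^\infty(\overline\Omega)$. On $\overline\Omega$ we assume that $\mu,\alpha>0$, that $\lambda,s_0\ge0$, and that the matrix $\kappa$ is symmetric positive definite. The boundary conditions are
\[
p=0\ \text{on }\Gamma_p,\quad \kappa\nabla p\cdot\bn=0\ \text{on }\Gamma_f,\quad
\bu=0\ \text{on }\Gamma_d,\quad \sigma\bn=0\ \text{on }\Gamma_t .
\]
Here $\Gamma_p$ and $\Gamma_d$ are closed subsets of $\partial\Omega$ with complements $\Gamma_f$ and $\Gamma_t$. We assume that $|\Gamma_p|>0$ and that $\Gamma_d$ is empty or has positive measure. If $\Gamma_t=\emptyset$, we require $s_0>0$ on $\overline\Omega$. A domain with such coefficients and boundary conditions is called a \emph{body}.

Bociu and Strikwerda \cite{BS} proved existence and derived optimality conditions for linear-quadratic control of poroelastic systems. Khan, Lee and Singh \cite{KLS}, whose paper is our starting point, use a box-constrained fluid source to keep displacement and pressure near given targets, and they analyze a finite element scheme for this problem. Other discretizations and singular limits are treated in \cite{GMV,Lee1,Lee2}. These works look for the best control for a given cost. Whether a target can be reached is a different question.

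The heat equation is null controllable from any open set \cite{LR,FI}. There are related results for the Stokes system \cite{CL}, for dynamic thermoelasticity under a geometric condition \cite{LZ}, for parabolic--elliptic systems with lower order coupling \cite{FLM}, and for analytic nonlocal terms \cite{LiZ}. A Carleman estimate for a Biot system with inertia is given in \cite{BR}. We know of no published controllability theorem for \eqref{eq:biot} with variable elastic moduli in two or three dimensions.

There are two difficulties. Eliminating the displacement leaves a nonlocal operator in front of the time derivative. Moreover, the fluid senses only the change of volume, whereas a heterogeneous skeleton converts volume change into shear. A deformation can therefore pass through the control region without disturbing the fluid there.

\subsection{Primary contributions}
Our results show that the second difficulty is a real obstruction, and that heterogeneity of the shear modulus inside the control region usually removes it.
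\begin{itemize}
\item \textit{Null controllability by one scalar source:} Under a local coupling condition on $\mu$ (Definition~\ref{def:coupling}), every body is null controllable in every time, with bounded controls of cost $Ce^{C/T}$ (Theorem~\ref{thm:control}). Box constraints with $0$ in their interior can be met if enough time is allowed (Corollary~\ref{cor:box}).
\item \textit{Genericity:} For an open dense set of shear moduli, the coupling condition holds in every open set $\omega$ (Theorem~\ref{thm:generic}). The other coefficients are arbitrary.
\item \textit{An exact local criterion in the plane:} Suppose that $\nabla^2(1/\mu)$ has distinct eigenvalues at $x_0$. All bodies having this shear modulus near $x_0$ are controllable from every neighbourhood of $x_0$ if and only if the angle of the principal axes of $\nabla^2(1/\mu)$ is not harmonic near $x_0$ (Theorem~\ref{thm:criterion}).
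\item \textit{Failure in two and three dimensions:} For any shell $\{r_1<|x|<r_2\}$ with $0<r_1<r_2<1$, there is a fully isotropic medium in the unit ball that is homogeneous in the shell and is not approximately controllable from it (Theorem~\ref{thm:radial}).
\end{itemize}
The positive results follow the strategy of Lebeau and Robbiano \cite{LR}, in the direct form of Miller \cite{Miller}. Our Carleman estimate uses no boundary conditions. Its boundary errors are absorbed because a low frequency pressure cannot concentrate in a thin boundary layer. The coupling condition is a form of algebraic solvability, an idea of Gromov \cite[\S2.3.8]{Gromov} that was used to reduce the number of controls in \cite{CoL}. Duprez and Lissy \cite{DL} obtained generic positive results, together with counterexamples, for parabolic systems with lower order coupling.

\subsection{Organization of the paper}
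Section~\ref{sec:wp} reduces the model to an equation for the pressure and introduces the coupling condition. Section~\ref{sec:apriori} contains the Carleman estimate and a spectral inequality valid for every body. Null controllability is proved in Section~\ref{sec:control}, and the coupling condition is verified in Section~\ref{sec:coupling}. Uncontrollable bodies are constructed in Section~\ref{sec:hidden}.

\section{Well-posedness}\label{sec:wp}
This section fixes the functional setting and derives the interior equations used later.

\subsection{Notations}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. The spaces $\boldsymbol V\subset H^1(\Omega;\R^d)$ and $Q\subset H^1(\Omega)$ consist of the functions vanishing on $\Gamma_d$ and $\Gamma_p$, respectively. Positive constants $c,C$ may depend on the body and on $\omega$. The shear compliance is denoted by
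\[
b=1/\mu .
\]

\subsection{Reduction to the pressure}
We eliminate the displacement as in \cite{Showalter}. For $p\in L^2(\Omega)$ let $\mathcal Up\in\boldsymbol V$ solve
\[
(2\mu\epsilon(\mathcal Up),\epsilon(\bv))+(\lambda\dive\mathcal Up,\dive\bv)=(\alpha p,\dive\bv)\qquad\forall\bv\in\boldsymbol V .
\]
If $\Gamma_d=\emptyset$, we take the solution orthogonal to the rigid motions. The operator $Mp=s_0p+\alpha\dive\mathcal Up$ is bounded and symmetric on $L^2(\Omega)$. It is coercive, because either $s_0>0$ or $\dive:\boldsymbol V\to L^2(\Omega)$ is onto. Thus $\|p\|_M=(Mp,p)^{1/2}$ is an equivalent norm.

Let $A$ be the operator associated with the form $(\kappa\nabla p,\nabla q)$ on $Q$, and put $\cA=M^{-1}A$. Then $\cA$ is self-adjoint and positive definite for $(M\cdot,\cdot)$, and it has compact resolvent. System \eqref{eq:biot} becomes $\bu=\mathcal Up$ and $M\dot p+Ap=m1_\omega$. For $p_0\in L^2(\Omega)$ and $m\in L^2((0,T)\times\omega)$ there is a unique weak solution $p\in C([0,T];L^2(\Omega))$ with $p(0)=p_0$, and
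\begin{equation}\label{eq:duality}
(Mp(T),q)=(Mp_0,e^{-T\cA}q)+\int_0^T\!\!\int_\omega m(t)\,e^{-(T-t)\cA}q\,dx\,dt\qquad\forall q\in L^2(\Omega).
\end{equation}

\begin{lemma}\label{lem:interior}
Let $\bu=\mathcal Up$ and $h=b\big((\lambda+2\mu)\dive\bu-\alpha p\big)$. Then
\begin{equation}\label{eq:interior}
\Delta h=\sigma:\nabla^2b,\qquad
\Delta\bu=\nabla\Big(\frac{\mu h+\alpha p}{\lambda+2\mu}-h\Big)+\sigma\nabla b,\qquad
Mp=c_1p+c_2h
\end{equation}
in $\Omega$, where $c_1=s_0+\alpha^2/(\lambda+2\mu)>0$ and $c_2=\alpha\mu/(\lambda+2\mu)$.
\end{lemma}
\begin{proof}
The constitutive law can be written as
\begin{equation}\label{eq:hooke}
b\sigma=2\big(\epsilon(\bu)-(\dive\bu)\bI\big)+h\bI .
\end{equation}
Since $\dive\sigma=0$, taking the divergence gives $\sigma\nabla b=\Delta\bu-\nabla\dive\bu+\nabla h$. A second divergence gives the first identity. The others follow from $\dive\bu=(\mu h+\alpha p)/(\lambda+2\mu)$.
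\end{proof}

In a homogeneous medium $h$ is harmonic, which is classical \cite{RC}. Similar reductions are used to prove unique continuation for the Lam\'e system \cite{AITY}.

For $\Lambda\ge1$ let $E_\Lambda$ be the span of the eigenfunctions of $\cA$ with eigenvalues at most $\Lambda$. For $p\in E_\Lambda$ and $j\ge0$ we have
\begin{equation}\label{eq:bernstein}
\|\cA^jp\|\le C\Lambda^j\|p\|,\qquad \|p\|_{H^1(\Omega)}\le C\sqrt\Lambda\|p\|,\qquad
\|\bu\|_{H^1(\Omega)}+\|h\|\le C\|p\|.
\end{equation}
Interior regularity for the Lam\'e system shows that $M$ acts continuously on $L^2(\Omega)\cap H^k_{\rm loc}(\Omega)$ for every $k$. Induction based on $Ap=M\cA p$ then shows that $p,\bu,h$ are smooth in $\Omega$, and that for each ball $B\Subset\Omega$
\begin{equation}\label{eq:regularity}
\|p\|_{H^{2k}(B)}\le C_{k,B}\Lambda^k\|p\|,\qquad p\in E_\Lambda .
\end{equation}

\subsection{Controllability and the coupling condition}
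A body is \emph{null controllable} from $\omega$ in time $T$ if for every $p_0$ some control gives $p(T)=0$. Then also $\bu(T)=0$. By linearity, this is the same as exact controllability to trajectories. The body is \emph{approximately controllable} if the reachable pressures $p(T)$ are dense in $L^2(\Omega)$. The first property implies the second, because $e^{-T\cA}$ has dense range.

A \emph{hidden mode} for $\omega$ is an eigenfunction $q$ of $\cA$ that vanishes on $\omega$. By \eqref{eq:duality}, $(Mp(T),q)$ is then independent of the control. A hidden mode therefore excludes both properties for every $T$.

\begin{definition}\label{def:coupling}
The shear modulus satisfies the \emph{coupling condition} in $\omega$ if there are a ball $B\Subset\omega$, an integer $N$ and a constant $C$ such that
\begin{equation}\label{eq:coupling}
|\epsilon(\bv)(x)|\le C\sum_{|\nu|\le N}\Big(|\partial^\nu\dive\bv(x)|+|\partial^\nu\dive(\mu\epsilon(\bv))(x)|\Big)
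\end{equation}
for all $x\in B$ and all smooth vector fields $\bv$.
\end{definition}

In particular, a deformation of $B$ that preserves volume and is in equilibrium without pressure must be rigid. The condition fails if $\mu$ is constant in $\omega$.

\section{A priori estimates}\label{sec:apriori}
In this section we bound low frequency pressures by local observations of both fields. The coupling condition is not needed here.

\subsection{A Carleman estimate}
Fix concentric balls $B'\Subset B\Subset\Omega$ and put $G=\Omega\setminus\overline{B'}$. There is $\varrho\in C^\infty(\overline\Omega)$ with $\varrho>0$ in $\Omega$, $\varrho=0$ on $\partial\Omega$ and $\nabla\varrho\ne0$ on $\overline G$; see \cite{FI} and \cite[Lemma~2.68]{Coron}. For $\tau\ge\gamma\ge2$ set
\[
\delta=\gamma/\tau,\qquad F(t)=\tau e^{\gamma t}-\gamma\log(\gamma+\tau t),\qquad \ell=F'(\varrho),
\]
\[
w=F''(\varrho)=\gamma^2\tau e^{\gamma\varrho}+\frac{\gamma}{(\delta+\varrho)^2}.
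\]
The logarithm adds convexity near the boundary, in the spirit of the convexified weights of \cite{KT}. We have $\frac12\gamma\tau e^{\gamma\varrho}\le\ell\le\gamma\tau e^{\gamma\varrho}$. Both $\gamma^2$ and $(\delta+\varrho)^{-2}$ are at most $w/\gamma$. It follows that
\begin{equation}\label{eq:weight}
\gamma\ell\le w\le\frac{8\ell^2}{\gamma},\qquad
\frac{|\nabla w|^2}{w^2}+\frac{|\nabla^2w|}{w}\le\frac{Cw}{\gamma},
\end{equation}
with $C$ independent of $\gamma$ and $\tau$. We use an additional variable $y\in\R$ and write $\langle y\rangle=(1+y^2)^{1/2}$.

\begin{lemma}\label{lem:carleman}
Consider either $L=\Delta$ and $\Phi=F(\varrho)$ on $G$, or
\[
L=\dive(\kappa\nabla\,\cdot\,)+c_1\partial_y^2\quad\text{and}\quad\Phi=F(\varrho)-\tau\langle y\rangle\quad\text{on }G\times\R .
\]
If $\gamma$ is large enough, then for all $\tau\ge\gamma$, $j\in\{0,1\}$ and all smooth compactly supported $v$,
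\begin{equation}\label{eq:carleman}
\int w^{j+1}\big(\ell^2|v|^2+|\nabla v|^2\big)e^{2\Phi}\le C\int w^j|Lv|^2e^{2\Phi}.
\end{equation}
\end{lemma}
\begin{proof}
In this proof gradients are taken in all variables, and constants do not depend on $\gamma$ or $\tau$. Write $L=\dive(\mathsf a\nabla\,\cdot\,)$, with $\mathsf a=\bI$ or $\mathsf a=\operatorname{diag}(\kappa,c_1)$. Put $X=\mathsf a\nabla\Phi$ and $q=X\cdot\nabla\Phi$. By \eqref{eq:weight},
\[
|\nabla\Phi|\le C\ell,\qquad X\cdot\nabla\varrho\ge c\ell,\qquad
\nabla^2\Phi=w\nabla\varrho\otimes\nabla\varrho+O(\ell),
\]
and $|\nabla w|+|\nabla L\Phi|\le Cw\ell/\gamma$. For $z=e^\Phi v$ we have $e^\Phi Lv=L_+z+L_-z$, where
\[
L_+z=Lz+qz,\qquad L_-z=-2X\cdot\nabla z-(L\Phi)z .
\]
Integration by parts gives
\begin{align*}
\int L_+z\,L_-z=\int\Big(&2\mathsf a_{ik}\,\partial_kX_l\,\partial_iz\,\partial_lz-(X\cdot\nabla\mathsf a_{ik})\partial_iz\,\partial_kz\\
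&+z\,\mathsf a\nabla z\cdot\nabla L\Phi+(X\cdot\nabla q)z^2\Big).
\end{align*}
The first two terms add up to $2w(\mathsf a\nabla z\cdot\nabla\varrho)^2+O(\ell|\nabla z|^2)$. Moreover $X\cdot\nabla q=2w(X\cdot\nabla\varrho)^2+O(\ell^3)$. With $I=\int w(\ell^2z^2+|\nabla z|^2)$ we obtain
\[
\int L_+z\,L_-z\ge c\int w\ell^2z^2-CI/\gamma .
\]
Testing $L_+z$ with $wz$ and using $w\le C\ell^2$ gives
\[
\int w|\nabla z|^2\le C\int|L_+z|^2+C\int w\ell^2z^2+CI/\gamma .
\]
Hence $\int|e^\Phi Lv|^2\ge\int|L_+z|^2+2\int L_+z\,L_-z\ge(c-C/\gamma)I$. This proves the case $j=0$.

For $j=1$ apply that case to $w^{1/2}v$. By \eqref{eq:weight},
\[
|L(w^{1/2}v)-w^{1/2}Lv|^2\le C\gamma^{-1}w^2\big(\ell^2|v|^2+|\nabla v|^2\big)
\]
and $w|\nabla v|^2\le2|\nabla(w^{1/2}v)|^2+Cw\ell^2|v|^2$. The error is absorbed when $\gamma$ is large.
\end{proof}

From now on $\gamma$ is fixed, so that $\tau\le\ell\le C\tau$ and $\tau\le w\le C\tau^2$.

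\subsection{A spectral inequality}
For $p\in E_\Lambda$ let $\bu[p]$ be $\mathcal Up$ minus its $L^2(B)$ projection onto the rigid motions. Let $h[p]$ be as in Lemma~\ref{lem:interior}. Both \eqref{eq:interior} and \eqref{eq:bernstein} remain valid for $\bu[p]$. Define
\[
|p|_B=\|p\|_{H^1(B)}+\|h[p]\|_{H^1(B)}+\|\bu[p]\|_{H^1(B)} .
\]

\begin{lemma}\label{lem:spectral}
There is $C$ such that, for all $\Lambda\ge1$ and $p\in E_\Lambda$,
\[
\|p\|\le e^{C\sqrt\Lambda}\,\mathcal O,\qquad\text{where}\quad \mathcal O=\sup_{j\ge0}(2\Lambda)^{-j}|\cA^jp|_B .
\]
\end{lemma}
\begin{proof}
Let $\tau\ge\gamma\sqrt\Lambda$ be large. Then $\Lambda\le\delta^{-2}$. For $k\ge0$ put
\[
P_k(y)=(4\Lambda)^{-k}\cA^k\cosh(y\sqrt{\cA})\,p\in E_\Lambda,\qquad H_k=h[P_k],\qquad U_k=\bu[P_k].
\]
We have $M\partial_y^2P_k=AP_k$ and $\partial_y^2P_k=4\Lambda P_{k+1}$. Lemma~\ref{lem:interior} therefore gives
\begin{subequations}\label{eq:tower}
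\begin{align}
\dive(\kappa\nabla P_k)+c_1\partial_y^2P_k&=-4\Lambda c_2H_{k+1},\label{eq:towerP}\\
|\Delta H_k|&\le C(|\nabla U_k|+|P_k|),\label{eq:towerH}\\
|\Delta U_k|&\le C(|\nabla U_k|+|H_k|+|\nabla H_k|+|P_k|+|\nabla P_k|).\label{eq:towerU}
\end{align}
\end{subequations}
Here and below $\nabla$ and $\Delta$ act in $x$. The shift of the index in \eqref{eq:towerP} is handled by summing over $k$. We write
\begin{align*}
\ssum{f}&=\sum_{k\ge0}\int_\R\int_\Omega f_k\,e^{2F(\varrho)-2\tau\langle y\rangle}dx\,dy,\\
\mathcal N&=\sum_{k\ge0}\int_\R\|P_k(y)\|^2e^{-2\tau\langle y\rangle}dy .
\end{align*}
All the sums and integrals below converge, since $E_\Lambda$ has finite dimension and $\|P_k(y)\|\le C4^{-k}e^{|y|\sqrt\Lambda}\|p\|$. The Taylor series of $\cosh$ gives $|P_k(y)|_B\le2^{-k}e^{|y|\sqrt{2\Lambda}}\mathcal O$. Also $\|P_0(y)\|_M\ge\|p\|_M$. Consequently
\begin{equation}\label{eq:NO}
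\sum_{k\ge0}\int_\R|P_k(y)|_B^2\,e^{-2\tau\langle y\rangle}dy\le C\mathcal O^2,\qquad
\|p\|^2\le e^{C\tau}\mathcal N .
\end{equation}

\emph{Step 1: the interior estimate.} Choose $\chi\in C_c^\infty(G)$ that vanishes for $\varrho\le\delta$ and equals $1$ on $\{\varrho\ge2\delta\}\setminus B$. We take its derivatives of order $i$ to be $O(\delta^{-i})$ in the layer $\{\delta\le\varrho\le2\delta\}$ and $O(1)$ in $B$. Caccioppoli's inequality, \eqref{eq:towerH} and \eqref{eq:bernstein} give
\[
\|\nabla H_k(y)\|_{L^2(\{\varrho>\delta\})}\le C\delta^{-1}\|P_k(y)\| .
\]
Now write \eqref{eq:tower} in terms of $\chi P_k$, $\chi H_k$ and $\chi U_k$. By the last bound, \eqref{eq:bernstein} and \eqref{eq:NO}, each term $f$ that contains a derivative of $\chi$ satisfies
\[
\ssum{|f|^2}\le C\mathcal E,\qquad \mathcal E:=\delta^{-4}e^{2F(2\delta)}\mathcal N+e^{C\tau}\mathcal O^2 .
\]
Set
\begin{align*}
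I_P&=\ssum{w^2(|\chi P|^2+\tau^{-2}|\nabla(\chi P)|^2)},\\
I_H&=\ssum{w(\tau^2|\chi H|^2+|\nabla(\chi H)|^2)},\qquad I_U=\ssum{w|\nabla(\chi U)|^2}.
\end{align*}
Apply \eqref{eq:carleman} with $j=1$ to $\chi P_k$ and divide by $\tau^2$. This is allowed because the weighted functions decay exponentially in $y$. Apply it with $j=0$ and $L=\Delta$ to $\chi H_k(y)$ and $\chi U_k(y)$. Since $\tau\le w\le C\tau^2$ and $\Lambda\le\tau^2$, we obtain
\begin{align*}
I_P&\le C\tau^{-2}\Lambda^2\ssum{w|\chi H|^2}+C\mathcal E\le CI_H+C\mathcal E,\\
I_H&\le C\tau^{-1}(I_U+I_P)+C\mathcal E,\\
I_U&\le C\tau^{-1}I_U+C(I_H+I_P)+C\mathcal E .
\end{align*}
For large $\tau$ these inequalities imply $I_P\le C\mathcal E$.

\emph{Step 2: absorption of the boundary layer.} For small $t$, the trace inequality on the level sets of $\varrho$ gives $\|q\|^2_{L^2(\{\varrho<t\})}\le Ct\|q\|\,\|q\|_{H^1(\Omega)}$. By \eqref{eq:bernstein} there is $c_0>0$ such that
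\begin{equation}\label{eq:layer}
\|q\|^2_{L^2(\{\varrho<c_0\Lambda^{-1/2}\})}\le\tfrac12\|q\|^2\qquad\forall q\in E_\Lambda .
\end{equation}
Let $K\ge2$ and suppose that $K\delta\le c_0\Lambda^{-1/2}$. We have $\delta F'\ge1$ and $w\ge(\delta+\varrho)^{-2}$. Hence, on $\{\varrho\ge K\delta\}$,
\[
w^2e^{2F(\varrho)}\ge m_K\,\delta^{-4}e^{2F(2\delta)},\qquad m_K=(1+K)^{-4}e^{2K-4}.
\]
Apply \eqref{eq:layer} to each $P_k(y)$ and use $I_P\le C\mathcal E$. This gives
\[
m_K\big(\tfrac12\mathcal N-C\mathcal O^2\big)\le C\mathcal N+e^{C\tau}\mathcal O^2,
\]
with $C$ independent of $K$. Fix $K$ with $m_K\ge4C$. Then take for $\tau$ a sufficiently large fixed multiple of $\sqrt\Lambda$. We get $\mathcal N\le e^{C\sqrt\Lambda}\mathcal O^2$, and \eqref{eq:NO} completes the proof.
\end{proof}

\section{Null controllability}\label{sec:control}
We now use the coupling condition to remove the displacement from the observation.

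\begin{lemma}\label{lem:low}
Suppose that $\mu$ satisfies the coupling condition in $\omega$. Then for $\Lambda\ge1$, $0<T\le1$ and $p\in E_\Lambda$,
\begin{equation}\label{eq:low}
\|p\|\le e^{C(\sqrt\Lambda+1/T)}\int_0^T\|e^{-t\cA}p\|_{L^1(\omega)}\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Let $B$ and $N$ be as in \eqref{eq:coupling}, and put $k=N+3$. For $q\in E_\Lambda$, the field $\bv=\bu[\cA q]$ satisfies
\[
\alpha\dive\bv=-\dive(\kappa\nabla q)-s_0\cA q,\qquad
2\dive(\mu\epsilon(\bv))=\nabla(\alpha\cA q-\lambda\dive\bv).
\]
Thus \eqref{eq:coupling} and Korn's inequality on $B$ give
\[
|\cA q|_B\le C\big(\|q\|_{H^k(B)}+\|\cA q\|_{H^k(B)}\big).
\]
By the Gagliardo--Nirenberg inequality and \eqref{eq:regularity},
\[
\|q\|_{H^k(B)}^2\le C\|q\|_{L^1(B)}\|q\|_{H^{2k+2}(B)}\le C\Lambda^{k+1}\|q\|_{L^1(B)}\|q\| .
\]
Apply Lemma~\ref{lem:spectral} to $\cA p$, and insert these bounds with $q=\cA^jp$. Since $\|p\|\le C\|\cA p\|$, squaring and dividing by $\|p\|$ gives
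\[
\|p\|\le e^{C_1\sqrt\Lambda}\sup_{j\ge0}(4\Lambda)^{-j}\|\cA^jp\|_{L^1(B)} .
\]
Let $J=C_2\sqrt\Lambda$ with $C_2\ge1$ large. By \eqref{eq:bernstein}, each index $j>J$ contributes at most $\|p\|/2$ to the right-hand side. Therefore
\begin{equation}\label{eq:jets}
\|p\|\le e^{C_1\sqrt\Lambda}\max_{j\le J}\Lambda^{-j}\|\cA^jp\|_{L^1(B)} .
\end{equation}

Put $t_0=\min(T,\Lambda^{-1/2})$, $\xi=t_0\sqrt\Lambda\le1$ and $n=\lceil K\sqrt\Lambda\rceil$, with $K>C_2$. On $[0,1]$, the $L^1(B)$-valued function $t\mapsto e^{-tt_0\cA}p$ differs from its Taylor polynomial of degree $n-1$ by at most
\[
C\frac{(\Lambda t_0)^n}{n!}\|p\|\le C(e\xi/K)^n\|p\| .
\]
The coefficients of a Banach-valued polynomial of degree less than $n$ are bounded by $C_3^n$ times its $L^1(0,1)$ norm, with $C_3$ universal. This follows by expansion in Legendre polynomials. Moreover $j!\,(\Lambda t_0)^{-j}\le(C_2/\xi)^J$ for $j\le J$. Let $Y$ denote the integral in \eqref{eq:low}. Then \eqref{eq:jets} yields
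\[
\|p\|\le e^{C_1\sqrt\Lambda}(C_2/\xi)^JC_3^n\Big(t_0^{-1}Y+C(e\xi/K)^n\|p\|\Big).
\]
Since $\xi^{n-J}\le1$, the last term is absorbed for a large fixed $K$. Finally, $\xi^{-J}\le e^{J/\xi}=e^{C_2/t_0}$ and $1/t_0\le\sqrt\Lambda+1/T$.
\end{proof}

\begin{theorem}\label{thm:control}
Consider a body as in Section~\ref{sec:model} whose shear modulus satisfies the coupling condition in $\omega$. There is $C$ such that, for every $T>0$ and $p_0\in L^2(\Omega)$, some control with
\[
\|m\|_{L^\infty((0,T)\times\omega)}\le Ce^{C/T}\|p_0\|
\]
gives $\bu(T)=0$ and $p(T)=0$.
\end{theorem}
\begin{proof}
It suffices to treat $T\le1$. Let $q(t)=e^{-t\cA}q_0$. Apply Lemma~\ref{lem:low} on $(T/2,T)$ to the spectral component of $q$ in $E_\Lambda$. On that interval the other component has $M$-norm at most $e^{-\Lambda T/2}\|q_0\|_M$. Hence
\[
\|q(T)\|_M\le e^{C_4(\sqrt\Lambda+1/T)}\Big(\int_0^T\|q(t)\|_{L^1(\omega)}dt+e^{-\Lambda T/2}\|q_0\|_M\Big).
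\]
Choose $R\ge1$ so that $D=C_4(R+1)$ satisfies $R^2\ge4D$, and take $\Lambda=(R/T)^2$. Then
\[
e^{-D/T}\|q(T)\|_M-e^{-2D/T}\|q(0)\|_M\le\int_0^T\|q(t)\|_{L^1(\omega)}dt .
\]
Apply this inequality on each interval $(2^{-i}T,2^{1-i}T)$, $i\ge1$. The sum telescopes, and we obtain
\[
\|e^{-T\cA}q_0\|_M\le e^{2D/T}\int_0^T\|e^{-t\cA}q_0\|_{L^1(\omega)}dt .
\]
Thus the functional that sends $e^{-(T-t)\cA}q_0|_{(0,T)\times\omega}$ to $-(Mp_0,e^{-T\cA}q_0)$ is well defined. Its norm on this subspace of $L^1$ is at most $e^{2D/T}\|p_0\|_M$. By the Hahn--Banach theorem it is represented by some $m\in L^\infty$ with the same bound. Formula \eqref{eq:duality} gives $p(T)=0$.
\end{proof}

The next statement concerns the admissible controls of \cite{KLS}.

\begin{corollary}\label{cor:box}
Under the assumptions of Theorem~\ref{thm:control}, let $m_a<0<m_b$. If
\[
T\ge1+C\log\big(2+\|p_0\|/\min(|m_a|,m_b)\big),
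\]
then the body can be brought to rest at time $T$ by a source in $\omega$ with $m_a\le m\le m_b$.
\end{corollary}
\begin{proof}
Take $m=0$ until time $T-1$, so that the pressure decays exponentially. Then apply Theorem~\ref{thm:control} on $(T-1,T)$.
\end{proof}

\begin{remark}
If $\mu$ is constant in all of $\Omega$, then $\Delta H_k=0$. The displacement can then be omitted from Lemma~\ref{lem:spectral}, and the proof of Theorem~\ref{thm:control} needs no coupling condition. Section~\ref{sec:hidden} shows that constancy in $\omega$ alone is not enough.
\end{remark}

\section{Analysis of the coupling condition}\label{sec:coupling}
For a smooth field $\bv$ put $S=\mu\epsilon(\bv)$. Taking one and two divergences of $\epsilon(\bv)=bS$ gives
\begin{subequations}\label{eq:conseq}
\begin{align}
b\Delta\bv-2\epsilon(\bv)\nabla b&=2b^2\dive S-b\nabla\dive\bv,\\
S:\nabla^2b&=\Delta\dive\bv-2\nabla b\cdot\dive S-b\dive\dive S .\label{eq:conseq2}
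\end{align}
\end{subequations}
If $\dive\bv$ and $\dive S$ vanish, these are $d+1$ equations for the $d+1$ functions $\bv$ and $b$. We use this to show that few moduli admit such fields.

\subsection{Generic shear moduli}
\begin{theorem}\label{thm:generic}
Let $d=2$ or $3$. There is an open dense subset $\mathcal G$ of $\{\mu\in C^\infty(\overline\Omega):\mu>0\}$ such that each $\mu\in\mathcal G$ satisfies the coupling condition in every nonempty open set $\omega\subset\Omega$. Hence every body with $\mu\in\mathcal G$ is null controllable from every such $\omega$ in every time.
\end{theorem}
\begin{proof}
Let $N=20$, and let $\mathbb P$ be the space of polynomials on $\R^d$ of degree at most $N$. Let $Z$ be the semialgebraic set of pairs $(b,\bv)\in\mathbb P\times\mathbb P^d$ such that $b(0)>0$, $\epsilon(\bv)(0)\ne0$ and
\[
b\Delta\bv-2\epsilon(\bv)\nabla b=O(|x|^{N-1}),\qquad \epsilon(\bv):\nabla^2b=O(|x|^{N-1}).
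\]
Denote the homogeneous parts of degree $k$ by $b_k$ and $\bv_k$. For $2\le k\le N$, these relations prescribe $\Delta\bv_k$ and $\epsilon(\bv)(0):\nabla^2b_k$ in terms of the parts of degree less than $k$.

A nonzero homogeneous second order operator with constant coefficients maps the homogeneous polynomials of degree $k$ onto those of degree $k-2$. Indeed, its transpose is multiplication by its symbol, which is injective. Let $n_k$ be the dimension of the space of homogeneous polynomials of degree $k$. Given the lower parts, $(b_k,\bv_k)$ thus ranges over an affine space of dimension $(d+1)(n_k-n_{k-2})$. Summing over $k$ gives
\[
\dim Z\le(d+1)(n_N+n_{N-1}).
\]
For $d=2$ this bound is $123$, while $\dim\mathbb P=231$. For $d=3$ it is $1764$, while $\dim\mathbb P=1771$. Let $\Sigma\subset\mathbb P$ be the closure of the projection of $Z$ to the first factor. Projection and closure preserve semialgebraic sets and do not increase their dimension \cite[Chapter~2]{BCR}. Hence $\dim\Sigma+d<\dim\mathbb P$.

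Write $T_xb\in\mathbb P$ for the Taylor polynomial of $b(x+\cdot)$. Let $\mathcal G$ consist of the moduli $\mu=1/b$ with $T_xb\notin\Sigma$ for all $x\in\overline\Omega$. This set is open. For a given $b$, the polynomials $q\in\mathbb P$ with $T_x(b+q)\in\Sigma$ for some $x$ form the image of $\overline\Omega\times\Sigma$ under a smooth map. This image has measure zero in $\mathbb P$, so $\mathcal G$ is dense.

Let $\mu\in\mathcal G$ and $x\in\Omega$. Suppose that the sum in \eqref{eq:coupling} vanishes at $x$ and that $\epsilon(\bv)(x)\ne0$. Then $(T_xb,T_x\bv)\in Z$ by \eqref{eq:conseq}, a contradiction. Both sides of \eqref{eq:coupling} are seminorms of the $(N+2)$-jet of $\bv$ at $x$, so the inequality holds at $x$ with some finite constant. The set of points where it holds with a given constant is closed. By Baire's theorem, one of these sets contains a ball $B\Subset\omega$.
\end{proof}

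\subsection{An explicit condition in the plane}
Let $d=2$. For a smooth real function $\varphi$ set
\[
\zeta_\varphi=\partial_1^2\varphi-\partial_2^2\varphi+2i\,\partial_1\partial_2\varphi .
\]
The eigenvalues of $\nabla^2\varphi$ are distinct exactly where $\zeta_\varphi\ne0$. There we write $\zeta_\varphi=|\zeta_\varphi|e^{i\vartheta_\varphi}$. Then $\vartheta_\varphi/2$ is the angle of a principal axis of $\nabla^2\varphi$. The derivatives of $\vartheta_\varphi$ do not depend on the local choice of the argument.

For a symmetric trace-free field $S$ put $g=S_{11}-iS_{12}$. Direct computation gives
\begin{equation}\label{eq:complex}
(\partial_1+i\partial_2)g=(\dive S)_1-i(\dive S)_2,\qquad S:\nabla^2\varphi=\operatorname{Re}(g\zeta_\varphi).
\end{equation}

\begin{lemma}\label{lem:algebraic}
On the set where $\zeta_\varphi\ne0$ and $\Delta\vartheta_\varphi\ne0$, there is a linear differential operator $\mathcal L_\varphi$ such that
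\[
S=\mathcal L_\varphi\big(\tr S,\ \dive S,\ S:\nabla^2\varphi\big)
\]
for all smooth symmetric matrix fields $S$. Its coefficients are smooth functions of finitely many derivatives of $\varphi$.
\end{lemma}
\begin{proof}
Write $\equiv$ for equality up to a linear differential expression in the three data, and put $\vartheta=\vartheta_\varphi$. Let $g$ be associated with the trace-free part of $S$, and let $\rho=\operatorname{Im}(ge^{i\vartheta})$. By \eqref{eq:complex} we have $g\equiv i\rho e^{-i\vartheta}$ and $(\partial_1+i\partial_2)g\equiv0$. Therefore
\[
\partial_1\rho+\rho\,\partial_2\vartheta\equiv0,\qquad \partial_2\rho-\rho\,\partial_1\vartheta\equiv0 .
\]
Apply $\partial_2$ to the first relation and $\partial_1$ to the second, and subtract. This gives $\rho\Delta\vartheta+\nabla\rho\cdot\nabla\vartheta\equiv0$. The same two relations give $\nabla\rho\cdot\nabla\vartheta\equiv0$. Hence $\rho\equiv0$, and so $S\equiv0$.
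\end{proof}

\begin{theorem}\label{thm:planar}
Let $d=2$. If $\zeta_b\ne0$ and $\Delta\vartheta_b\ne0$ at one point of $\omega$, then $\mu$ satisfies the coupling condition in $\omega$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:algebraic} near that point with $\varphi=b$ and $S=\mu\epsilon(\bv)$, and use \eqref{eq:conseq2}.
\end{proof}

For example, $b=1+\frac12x_1^2+tx_1^3x_2$ has $\Delta\vartheta_b(0)=12t$. It satisfies the condition near the origin for every $t\ne0$.

\section{Hidden modes}\label{sec:hidden}
In both constructions below we choose the mode first and then solve for the material.

\subsection{Necessity of the planar criterion}
For functions on the plane put $[\varphi,\psi]=\nabla^2\varphi:\cof\nabla^2\psi$. This bracket is symmetric in $\varphi$ and $\psi$. Since $\cof\nabla^2\psi$ is divergence free, the operator $[\,\cdot\,,\psi]$ is formally self-adjoint. Introduce the coefficients
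\begin{equation}\label{eq:airycoef}
a=\frac1{2\mu}+\frac1{2(\lambda+\mu)},\qquad \beta=\frac{\alpha}{2(\lambda+\mu)},\qquad s_1=s_0+\frac{\alpha^2}{\lambda+\mu}.
\end{equation}

\begin{lemma}\label{lem:airy}
Let $\Omega$ be a disc with $\Gamma_t=\Gamma_p=\partial\Omega$. Suppose that $\psi,p,h\in C^\infty(\overline\Omega)$ satisfy $\nabla\psi=0$ and $p=0$ on $\partial\Omega$, and
\begin{subequations}\label{eq:airy}
\begin{align}
\Delta h&=[b,\psi],\label{eq:airy1}\\
h&=a\Delta\psi+2\beta p,\label{eq:airy2}\\
-\dive(\kappa\nabla p)&=\beta\Delta\psi+s_1p .\label{eq:airy3}
\end{align}
\end{subequations}
Then $\cA p=p$.
\end{lemma}
\begin{proof}
The field $\sigma=\cof\nabla^2\psi$ satisfies $\dive\sigma=0$ and $\sigma\bn=0$. Define a symmetric field $E$ by $\sigma=2\mu E+(\lambda\tr E-\alpha p)\bI$. Then $\tr E=(\Delta\psi+2\alpha p)/(2(\lambda+\mu))$, and \eqref{eq:airy2} gives $b\sigma=2(E-(\tr E)\bI)+h\bI$. Hence \eqref{eq:airy1} says that $\dive\dive(E-(\tr E)\bI)=0$. This is Saint-Venant's compatibility condition, so $E$ is a symmetric gradient and $E=\epsilon(\mathcal Up)$. Finally, $Mp=s_0p+\alpha\tr E$ is the right-hand side of \eqref{eq:airy3}.
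\end{proof}

The role of the Hessian of the compliance in plane compatibility is known from \cite{CLM,DM}. We shall read \eqref{eq:airy1} as a hyperbolic equation for $b$. A similar equation for the shear modulus occurs in elastography \cite{BG}.

\begin{lemma}\label{lem:hidden}
Let $b_0$ be smooth and positive near $x_0\in\R^2$. Suppose that there is a harmonic function $\psi_0$ near $x_0$ with
\[
[b_0,\psi_0]=0,\qquad \nabla^2\psi_0(x_0)\ne0 .
\]
Then there is a body occupying a disc centred at $x_0$, with scalar permeability and $1/\mu=b_0$ near $x_0$, that has a hidden mode for a neighbourhood of $x_0$.
\end{lemma}
\begin{proof}
Multiplying $\mu,\lambda,\alpha^2$ by the same constant does not change $M$. After also moving the coordinates, subtracting an affine function from $\psi_0$ and normalizing it, we may assume that
\[
x_0=0,\qquad b_0(0)=1,\qquad \psi_0=\psi_{\rm q}+O(|x|^3),\quad\text{where }\psi_{\rm q}=x_1^2-x_2^2 .
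\]
Put $b_\varepsilon(x)=b_0(\varepsilon x)$ and $\psi_\varepsilon(x)=\varepsilon^{-2}\psi_0(\varepsilon x)$. As $\varepsilon\to0$, these converge in $C^\infty_{\rm loc}$ to $1$ and $\psi_{\rm q}$.

Write $r=|x|$ and $D_\rho=\{r<\rho\}$, and let $R$ be the second positive zero of the Bessel function $J_0$. For small $\varepsilon$ we construct a solution of \eqref{eq:airy} on $D_R$, with $a=3/4$, such that $b=b_\varepsilon$ and $p=0$ near the origin. A dilation then gives the required body.

\emph{Step 1: the pressure and a model stress function.} Put $r_i=i/4$ for $1\le i\le7$, and $\mathcal R=\{r_4<r<r_5\}$. Recall that $J_0>0$ and $J_0'<0$ on $(0,2]$. Choose smooth radial cutoffs as follows:
\begin{itemize}
\item $\chi_1=0$ for $r\le r_1$ and $\chi_1=1$ for $r\ge r_2$;
\item $\chi_2=1$ for $r\le r_6$ and $\chi_2=0$ for $r\ge r_7$;
\item $\chi_3=1$ on $\overline{\mathcal R}$ and $\supp\chi_3\subset\{r_3<r<r_6\}$.
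\end{itemize}
Set
\[
p=\chi_1J_0(r),\qquad g=\Delta p+p,\qquad \mathcal K=\supp\chi_3\cup\{r_6\le r\le r_7\}.
\]
The function $g$ is supported in $\{r_1\le r\le r_2\}$. Let $\mathcal D$ be the inverse of the Dirichlet operator $-\Delta$ on $D_R$. If $f$ is radial with mean zero, then $\nabla\mathcal Df=0$ on $\partial D_R$.

For small $\eta>0$ choose a radial function $f$ of mean zero with these properties:
\begin{itemize}
\item $f/J_0$ is smooth on $\overline{D_R}$, vanishes for $r\le r_3$, and is positive for $r_3<r\le R$;
\item $f\le\eta$ on $D_{r_5}$, and $f=\eta$ on $\mathcal R$;
\item $f>|\Delta(\chi_2\psi_{\rm q})|$ for $r_6\le r\le r_7$.
\end{itemize}
The mean can be adjusted in the annulus where $J_0<0$. Define
\[
\psi_*=\chi_2\psi_{\rm q}+\mathcal Df+t\chi_3x_1^3x_2 .
\]
If first $\eta$ and then $t>0$ are small enough, then
\begin{enumerate}
\item[(a)] $|\nabla^2\psi_*-\nabla^2\psi_{\rm q}|<1/2$ on $\overline{D_{r_5}}$;
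\item[(b)] $\zeta_{\psi_*}\ne0$ and $\Delta\vartheta_{\psi_*}\ne0$ on $\overline{\mathcal R}$;
\item[(c)] $\Delta\psi_*<0$ on $\mathcal K$.
\end{enumerate}
Property (c) follows from the choice of $f$. Property (a) holds because $|\nabla^2\mathcal Df|\le C\eta$ on $D_{r_5}$, by radial symmetry. For (b), note that $\mathcal Df=-\eta r^2/4+C'\log r+C''$ on $\mathcal R$, with $C'=O(\eta)$. At $t=0$, therefore, $\zeta_{\psi_*}=4+O(\eta)$ is antiholomorphic there, and its argument is harmonic. The last term of $\psi_*$ adds $6t(x_1x_2+ix_1^2)$ to $\zeta_{\psi_*}$. Hence $\Delta\vartheta_{\psi_*}=t(3+O(\eta))+O(t^2)$. We now fix $\eta$, $f$ and $t$.

\emph{Step 2: the stress function.} Choose a smooth radial $f_1$, supported in $\{r_6<r<r_7\}$, such that $9g+2p/a+f_1$ has mean zero. Put
\[
\psi=\psi_*+\chi_2(\psi_\varepsilon-\psi_{\rm q})+\varepsilon\mathcal D(9g+2p/a+f_1),\qquad h_0=-9a\varepsilon g .
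\]
Then $\nabla\psi=0$ on $\partial D_R$, and $\psi\to\psi_*$ in $C^\infty$ as $\varepsilon\to0$. The difference $\psi-\psi_\varepsilon$ is constant on $D_{r_1}$. Since $\psi_\varepsilon$ is harmonic,
\begin{equation}\label{eq:outside}
h_0-a\Delta\psi=af+2\varepsilon p\qquad\text{outside }\mathcal K .
\end{equation}

\emph{Step 3: the shear modulus.} Consider the equation
\[
[z,\psi]=\Delta h_0-[b_\varepsilon,\psi]\qquad\text{in }D_{r_5}.
\]
Its right-hand side vanishes on $D_{r_1}$ and tends to zero in $C^\infty$. By (a), the operator is uniformly strictly hyperbolic in the direction $x_2$, with coefficients bounded in $C^\infty$. Extend it to $\R^2$ by interpolating with $2(\partial_2^2-\partial_1^2)$, cut off the right-hand side outside $D_{r_5}$, and solve with zero Cauchy data on $\{x_2=0\}$. Energy estimates give $z\to0$ in $C^\infty(\overline{D_{r_5}})$. By finite speed of propagation, $z=0$ near the origin.

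Take $\chi_4\in C_c^\infty(D_{r_5})$ equal to $1$ near $\overline{D_{r_4}}$, and put
\[
b_1=1+\chi_4(b_\varepsilon+z-1),\qquad e_1=\Delta h_0-[b_1,\psi].
\]
The residual $e_1$ is supported in a fixed compact subset of $\mathcal R$ and tends to zero in $C^\infty$. It is orthogonal to the affine functions, because $h_0$ and $b_1-1$ have compact support and $[\,\cdot\,,\psi]$ is self-adjoint.

Bogovski\u{\i}'s operator on $\mathcal R$ is a right inverse of the divergence on functions of mean zero. It preserves $C_c^\infty(\mathcal R)$ and is bounded from $H_0^k$ to $H_0^{k+1}$ for each $k\ge0$ \cite[\S III.3]{Galdi}. It gives $e_1=\dive X$, where $\int X_i=-\int x_ie_1=0$. Applying it to each $X_i$, we obtain a matrix field $\Theta\in C_c^\infty(\mathcal R)$ with $e_1=\dive\dive\Theta$ and $\Theta\to0$ in $C^\infty$.

By (b), Lemma~\ref{lem:algebraic} applies on $\overline{\mathcal R}$ with $\varphi=\psi$ and $S=\cof\nabla^2v$. It gives differential operators $\mathcal L_1,\mathcal L_2$, with coefficients bounded in $C^\infty$ as $\varepsilon\to0$, such that
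\[
\nabla^2v=\mathcal L_1\Delta v+\mathcal L_2[v,\psi]\qquad\text{for all smooth }v .
\]
Transposing this identity gives $e_1=\Delta\mathcal L_1^*\Theta+[\mathcal L_2^*\Theta,\psi]$. Therefore
\[
h=h_0-\mathcal L_1^*\Theta,\qquad b=b_1+\mathcal L_2^*\Theta
\]
satisfy \eqref{eq:airy1} on $D_R$. We have $h\to0$ and $b\to1$ in $C^\infty$. Also $h=h_0$ outside $\mathcal R$, and $b=b_\varepsilon$ near the origin.

\emph{Step 4: the other coefficients.} Define
\[
\beta=\varepsilon+\frac{af}{2J_0}\quad\text{outside }\mathcal K,\qquad
\beta=\frac{h-a\Delta\psi}{2J_0}\quad\text{for }r_2<r<2 .
\]
By \eqref{eq:outside} the two formulas agree on the overlap, so $\beta$ is smooth and \eqref{eq:airy2} holds. By (c) we can fix $\varepsilon$ so small that $\beta>0$ and $|b-1|<1/20$ on $\overline{D_R}$.

Let $\kappa(r)$ be smooth and nondecreasing, equal to $9\varepsilon^2$ for $r\le r_2$ and to a large constant for $r\ge r_3$. Set
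\[
s_1=\kappa-\frac{\kappa'J_0'}{J_0}+\frac{2\beta^2}{a}-\frac{\beta(h-h_0)}{aJ_0}.
\]
This function is smooth, since $\kappa'$ and $h-h_0$ are supported in $D_2$. For $r\ge r_2$, equation \eqref{eq:airy3} follows from $p=J_0$ and \eqref{eq:airy2}. For $r\le r_2$ it follows from $\beta=\varepsilon$ and $\Delta\psi=-\varepsilon(9g+2p/a)$.

On $D_{r_3}$ we have $s_1\ge\kappa\ge9\beta^2$. The bound $s_1\ge9\beta^2$ holds elsewhere if the outer value of $\kappa$ is large. Inverting \eqref{eq:airycoef} gives
\[
\mu=\frac1b,\qquad \lambda=\frac1{2a-b}-\frac1b,\qquad \alpha=\frac{2\beta}{2a-b},\qquad s_0=s_1-\frac{4\beta^2}{2a-b}.
\]
All four are smooth and positive, because $9/20<2a-b<11/20$. By Lemma~\ref{lem:airy}, $p$ is an eigenfunction. It vanishes on $D_{r_1}$.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let $\mu_0$ be smooth and positive near $x_0\in\R^2$, and suppose that the Hessian of $b_0=1/\mu_0$ has distinct eigenvalues at $x_0$. Let $\mathcal B$ be the class of all planar bodies, in the sense of Section~\ref{sec:model}, that contain $x_0$ and have $\mu=\mu_0$ near $x_0$. The following are equivalent.
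\begin{enumerate}
\item[(i)] There is no neighbourhood of $x_0$ on which $\vartheta_{b_0}$ is harmonic.
\item[(ii)] Every body in $\mathcal B$ is null controllable from every neighbourhood of $x_0$, in every time.
\item[(iii)] Every body in $\mathcal B$ is approximately controllable from every neighbourhood of $x_0$, in some time.
\end{enumerate}
\end{theorem}
\begin{proof}
If (i) holds, each neighbourhood of $x_0$ contains a point as in Theorem~\ref{thm:planar}. Theorem~\ref{thm:control} then gives (ii), which implies (iii).

Suppose that $\vartheta_{b_0}$ is harmonic near $x_0$. Then there is a nonvanishing holomorphic function $g$ near $x_0$ with argument $\pi/2-\vartheta_{b_0}$. By \eqref{eq:complex}, the corresponding trace-free symmetric field $S$ satisfies $\dive S=0$ and $S:\nabla^2b_0=0$. Locally $S=\cof\nabla^2\psi_0$ for some $\psi_0$, and this function satisfies the hypotheses of Lemma~\ref{lem:hidden}. Thus (iii) fails.
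\end{proof}

\begin{remark}
Lemma~\ref{lem:hidden} applies to every layered modulus $\mu_0=\mu_0(x_2)$, with $\psi_0=x_1x_2$. Hence, in the plane, a stratified shear modulus near the source never guarantees controllability by itself.
\end{remark}

\subsection{Bodies that are homogeneous in the control region}
The last result covers both dimensions. Its control region may fill all but an arbitrarily small fraction of the body.

\begin{theorem}\label{thm:radial}
Let $\Omega$ be the unit ball of $\R^d$, $d=2,3$, with $\Gamma_p=\partial\Omega$. Let $\omega=\{r_1<|x|<r_2\}$, where $0<r_1<r_2<1$. There are smooth positive radial scalar coefficients $\mu,\lambda,\alpha,s_0,\kappa$, all constant on $\omega$, for which there is a hidden mode for $\omega$. This holds for every admissible choice of $\Gamma_d$. One can take $\alpha=\lambda+2\mu=1$ and $\mu$ arbitrarily close to $1/3$ in $C^\infty(\overline\Omega)$.
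\end{theorem}
\begin{proof}
Fix $0<r_0<r_1$ and $r_2<r_3<1$. We first construct two radial solutions of
\begin{equation}\label{eq:scalar}
-\dive(\kappa\nabla q)=c_1q,\qquad c_1\ge2,
\end{equation}
where $\kappa=1$ and $c_1=2$ for $r_0\le r\le r_3$.

On $\{r<r_0\}$ take a radial Neumann eigenfunction of the Laplacian with one nodal sphere. On $\{r_3<r<1\}$ take a radial eigenfunction with one interior nodal sphere, a Neumann condition at $r_3$ and a Dirichlet condition at $1$. Each solves \eqref{eq:scalar} with $c_1=2$ and a suitable constant $\kappa$. Choose the signs so that they are negative in the nodal shells adjacent to $r_0$ and $r_3$. In these two shells, multiply the solution by $\varepsilon$ and both coefficients by $1/\varepsilon$. The functions $q$ and $\kappa q'$ remain continuous, and their values at $r_0$ and $r_3$ become $O(\varepsilon)$.

Next smooth the jumps of the coefficients on short intervals outside $(r_0,r_3)$, keeping $c_1\ge2$. Solve \eqref{eq:scalar} again with the same data at $r=0$ and at $r=1$. For fixed $\varepsilon$, the change in $(q,\kappa q')$ tends to zero with the length of these intervals. We thus obtain smooth solutions $q_-$ on $\{r\le r_1\}$ and $q_+$ on $\{r_2\le r\le1\}$, with $q_+(1)=0$. They are $O(\varepsilon)$ in $C^\infty$ on $[r_0,r_1]$ and $[r_2,r_3]$, respectively. Their integrals tend to positive limits as $\varepsilon\to0$.

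Let $\chi_\pm$ be fixed radial cutoffs that extend $q_\pm$ by zero across $\omega$, with derivatives supported in $(r_2,r_3)$ and $(r_0,r_1)$, respectively. Put
\[
p=\chi_-q_--t\chi_+q_+,\qquad H=-\dive(\kappa\nabla p)-c_1p,
\]
\[
W(r)=\int_0^r(p+H)(\rho)\,\rho^{d-1}d\rho .
\]
Choose $t$ so that $W(1)=0$. Then $t$ has a positive limit as $\varepsilon\to0$. The function $H$ is supported in the two cutoff intervals and is $O(\varepsilon)$ in $C^\infty$. On $[r_0,r_3]$, $W$ converges in $C^\infty$ to a positive constant. We can therefore define
\[
\bu=W(r)\frac{x}{r^d},\qquad \mu(r)=\frac13+\int_0^r\frac{\rho^dH'(\rho)}{2(d-1)W(\rho)}\,d\rho,
\]
where the integrand is zero off the support of $H$. Put also $\lambda=1-2\mu$, $\alpha=1$ and $s_0=c_1-1$. The field $\bu$ is smooth, and $\mu\to1/3$ in $C^\infty$. For small $\varepsilon$ all coefficients are positive, and they are constant on $\omega$.

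Since $\dive\bu=p+H$, we have $(\lambda+2\mu)\dive\bu-\alpha p=H$. For radial fields \eqref{eq:hooke} gives
\[
\sigma\frac xr=\Big(H-2(d-1)\frac{\mu W}{r^d}\Big)\frac xr,\qquad
\dive\sigma=\Big(H'-2(d-1)\frac{\mu'W}{r^d}\Big)\frac xr=0 .
\]
On $\partial\Omega$ we have $H=W=0$, so both $\bu=0$ and $\sigma\bn=0$. Hence $\dive\bu=\dive\mathcal Up$ for every $\Gamma_d$. Finally $Mp=c_1p+H=Ap$. Thus $p$ is an eigenfunction that vanishes on $\omega$.
\end{proof}

\section{Conclusions}
For a generic smooth shear modulus, a bounded fluid source in an arbitrarily small region controls both displacement and pressure exactly to trajectories. This is not true for every smooth body, because a mode can cross the control region as a volume-preserving deformation. In the plane, at points where $\nabla^2(1/\mu)$ has distinct eigenvalues, Theorem~\ref{thm:criterion} identifies exactly the local shear moduli that allow this. In three dimensions we have a generic sufficient condition and a counterexample, but no such characterization. The proof of controllability needs a smooth boundary and a smooth isotropic skeleton, so it does not cover the polyhedral domains of \cite{KLS}.

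\end{document}
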